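# Bounding Likelihoods of Causal Pathways via Truncated Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Haghighat and Janzing (2026) make causal pathways of rare events falsifiable by bounding the tail of their negative log-likelihood. We give a short, self-contained proof of this bound, with the same constants, for arbitrary DAGs and variables with arbitrary ranges. One induction on a truncated exponential moment replaces both the stochastic domination of dependent sums and the formula for the Erlang distribution.

## 1. Introduction

An explanation of a rare event can be tested once it states which causal mechanisms are supposed to have worked normally. Root cause analysis measures the surprise at each mechanism by a logarithmic outlier score (Janzing et al., 2019; Orchard et al., 2025). Haghighat and Janzing (2026) carry this idea over to pathways of binary events, obtained by thresholding features at their observed values. Their main theorem (Theorem 4.3) concerns monotonic mechanisms and $m$ nodes that are not root causes. It states that the negative log-likelihood of the pathway reaches a level $c$ with probability at most $e^{-c}\sum_{i<m}c^i/i!$.

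Their proof starts from a bound for one mechanism and then relies on two further results. The first, used without proof, is that conditional stochastic domination of dependent summands by independent ones carries over to the sums. The second, which is cited, is the distribution function of a sum of independent exponential variables. Each normally takes an induction of its own.

**Our contributions.** We prove the theorem without either result. We bound the tail of each partial sum by a *truncated exponential moment* of the preceding one, and this moment is an integral of the preceding tail. The whole passage from one mechanism to the DAG is then the single display (6), whose only computation is the integration of a polynomial. It needs no auxiliary random variables, coupling, or independence argument, and it treats discrete and continuous variables alike.

**Related work.** For independent uniform p-values, the formula is that of **Fisher's method** (Fisher, 1932); see Feller (1971, Section I.3) for the underlying convolution. It was applied to **conditional outlier scores** by Janzing et al. (2019), Orchard et al. (2025), and Orchard et al. (2026). These works assume that the scores are exactly exponential or impose continuity to ensure it, so they do not cover discrete variables. Continuity can be removed by a **randomized probability integral transform** (Rosenblatt, 1952; Brockwell, 2007), at the cost of an additional construction. The original proof instead uses **sequential stochastic domination** (Shaked and Shanthikumar, 2007, Section 6.B; Doerr, 2018, Lemma 10, for the discrete case). The same principle underlies the combination of **conditionally valid p-values** (Brannath et al., 2002; Rosenbaum, 2011), where the validity of Fisher's method is well known.

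Our ingredients are also classical. Combining one stage at a time is the idea behind the recursive tests of Brannath et al., writing an expectation as a tail integral is standard, and the monotonicity comparison (3) below is due to Haghighat and Janzing. What we add is the shorter derivation.

Section 2 introduces the scores and treats one mechanism. Section 3 proves the theorem. Section 4 shows that the bound is attained and tolerates small violations of monotonicity.

## 2. Scoring Single Events

Let $\mathcal G$ be a causal DAG with nodes $X_1,\dots,X_n$ taking values in arbitrary measurable spaces $\mathcal X_j$. Its mechanisms are Markov kernels $P_{\mathbf X}(X_j\mid \mathbf X_{\mathrm{Pa}(j)})$, which generate the joint distribution $P_{\mathbf X}$. Each node has a measurable feature function $\tau_j:\mathcal X_j\to\mathbb R$. We write $\tau_I(\mathbf x_I):=(\tau_i(x_i))_{i\in I}$ and compare such vectors coordinatewise. The following notion is from Haghighat and Janzing (2026):

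**Definition 2.1** (feature monotonicity). The mechanism of $X_j$ is *feature monotonic* if $\tau_{\mathrm{Pa}(j)}(\mathbf x'_{\mathrm{Pa}(j)})\ge\tau_{\mathrm{Pa}(j)}(\mathbf x_{\mathrm{Pa}(j)})$ implies, for all $t\in\mathbb R$,

$$
P_{\mathbf X}\big(\tau_j(X_j)\ge t\mid \mathbf x'_{\mathrm{Pa}(j)}\big)\;\ge\;P_{\mathbf X}\big(\tau_j(X_j)\ge t\mid \mathbf x_{\mathrm{Pa}(j)}\big). \tag{1}
$$

Given an observation $\mathbf x$, let $B_j$ indicate the event $\tau_j(X_j)\ge\tau_j(x_j)$. The parent values $\mathbf x_{\mathrm{Pa}(j)}$ determine two distributions of $\tau_j(X_j)$:

- $\mu_j$ is its distribution under the mechanism $P_{\mathbf X}(X_j\mid\mathbf x_{\mathrm{Pa}(j)})$.
- $\nu_j$ is its distribution under $P_{\mathbf X}$ given $\mathbf B_{\mathrm{Pa}(j)}=\mathbf 1$. If this event has probability zero, we set $\nu_j:=\mu_j$ (see Appendix A).

The observation is generated according to $\mu_j$ but scored according to $\nu_j$:

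$$
L_j:=-\log P_{\mathbf X}(B_j=1\mid\mathbf B_{\mathrm{Pa}(j)}=\mathbf 1)=-\log\nu_j\big[\tau_j(x_j),\infty\big)\in[0,\infty]. \tag{2}
$$

We write $\Pr$ and $\mathbb E$ for probability and expectation over the random observation. The bound for one mechanism is Lemma 4.2 of Haghighat and Janzing (2026), which we prove here in full:

**Lemma 2.2** (tail of a single score). *Fix $\mathbf x_{\mathrm{Pa}(j)}$ and draw $x_j$ from a feature monotonic mechanism. Then $\Pr(L_j\ge a)\le e^{-a}$ for every $a>0$.*

*Proof.* Averaging (1) over $\mathbf x'_{\mathrm{Pa}(j)}$, given $\mathbf B_{\mathrm{Pa}(j)}=\mathbf 1$, yields

$$
\mu_j[t,\infty)\le\nu_j[t,\infty)\qquad\text{for all }t. \tag{3}
$$

We have $L_j\ge a$ exactly when $\tau_j(x_j)$ lies in $A:=\{t:\nu_j[t,\infty)\le e^{-a}\}$. This set is an open or closed upper half-line, so continuity from below and (3) give $\mu_j(A)=\sup_{t\in A}\mu_j[t,\infty)\le e^{-a}$. ∎

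## 3. Bounding Pathway Likelihoods

A bound with decay $e^{-c}$ suggests applying Markov's inequality to the exponential of the total score. Its expectation, however, can be infinite even for one node. We therefore truncate at $c$ and use the identity

$$
e^{\min(S,c)}=1+\int_0^c e^s\,\mathbb 1\{S\ge s\}\,ds\qquad\text{for }S\in[0,\infty],\ c>0. \tag{4}
$$

This is all that is needed for Theorem 4.3 of Haghighat and Janzing (2026):

**Theorem 3.1** (tail of the total score). *Let $R\subseteq\{1,\dots,n\}$, with complement $\bar R$ of size $m:=n-|R|$. Fix any $\mathbf x_R$ and draw $\mathbf x_{\bar R}$ from $P_{\mathbf X}(\mathbf X_{\bar R}\mid do(\mathbf x_R))$. If the mechanisms of all $j\notin R$ are feature monotonic, then*

$$
L:=-\sum_{j\notin R}\log P_{\mathbf X}(B_j=1\mid\mathbf B_{\mathrm{Pa}(j)}=\mathbf 1)
$$

*satisfies, for every $c>0$,*

$$
\Pr(L\ge c)\le e^{-c}\sum_{i=0}^{m-1}\frac{c^i}{i!}.
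$$

*Proof.* Number the nodes outside $R$ as $1,\dots,m$ in causal order. Under the intervention, $x_1,\dots,x_m$ are drawn successively from their mechanisms, and $S_k:=L_1+\dots+L_k$ is determined by $x_1,\dots,x_k$. We show by induction on $k$ that

$$
e^c\Pr(S_k\ge c)\le\sum_{i=0}^{k-1}\frac{c^i}{i!}\qquad\text{for all }c>0. \tag{5}
$$

For $k=0$ both sides vanish. Now let $k<m$. Given $x_1,\dots,x_k$, the event $S_{k+1}\ge c$ has probability at most $e^{\min(S_k,c)-c}$. This is trivial if $S_k\ge c$, and otherwise it is Lemma 2.2 with $a=c-S_k$. Taking expectations, and then using (4) and (5), we obtain

$$
\begin{aligned}
e^c\Pr(S_{k+1}\ge c)\;&\le\;\mathbb E\,e^{\min(S_k,c)}\;=\;1+\int_0^c e^s\Pr(S_k\ge s)\,ds\\
&\le\;1+\int_0^c\sum_{i=0}^{k-1}\frac{s^i}{i!}\,ds\;=\;\sum_{i=0}^{k}\frac{c^i}{i!}.
\end{aligned} \tag{6}
$$

Since $L=S_m$, the theorem follows. ∎

The proof also explains the shape of the bound. Each node applies the map $f\mapsto 1+\int_0^c f(s)\,ds$ once, and iterating this map from $f=0$ produces the Taylor polynomials of the exponential function.

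## 4. Tightness and Approximate Monotonicity

The observations in this section are not needed for the proof. We first check that (6) loses nothing.

**Example 4.1** (independent continuous features). Suppose that the mechanisms outside $R$ ignore their parents and that their features have continuous distribution functions. Then $\nu_j=\mu_j$, and the half-line $A$ in Lemma 2.2 has mass exactly $e^{-a}$. By induction, both inequalities in (6) are equalities. The bound is therefore attained for all $m$ and $c$, and the Erlang formula comes out as a special case.

Haghighat and Janzing suggest using the bound as a guide even when monotonicity holds only approximately. For multiplicative errors, this can be made precise:

**Lemma 4.2** (approximately monotonic mechanisms). *In Theorem 3.1, assume only that (1) holds for each $j\notin R$ after multiplying its right-hand side by $e^{-\epsilon_j}$, with constants $\epsilon_j\ge0$. Then the same bound holds for $\Pr\big(L\ge c+\sum_{j\notin R}\epsilon_j\big)$.*

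*Proof.* Inequality (3) becomes $\mu_j[t,\infty)\le e^{\epsilon_j}\nu_j[t,\infty)$. For fixed parent values, the proof of Lemma 2.2 thus gives $\Pr(L_j\ge a+\epsilon_j)\le e^{-a}$. The induction therefore applies to the scores $\max(L_j-\epsilon_j,0)$, whose sum is at least $L-\sum_{j\notin R}\epsilon_j$. ∎

## 5. Discussion

The p-value for a causal pathway follows from the bound for one mechanism and one integration per node. The argument is short because it is tailored to sums with exponential tails. Stochastic domination remains the more general tool, since it handles every increasing function of the scores, but the theorem does not require that generality. Appendix B compares the proofs step by step.

## Impact Statement

This work simplifies the justification of an existing test for causal explanations and may make it easier to audit. Passing the test does not establish that an explanation or its causal graph is correct.

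## References

Brannath, W., Posch, M., and Bauer, P. Recursive combination tests. *Journal of the American Statistical Association*, 97:236–244, 2002.

Brockwell, A. E. Universal residuals: A multivariate transformation. *Statistics & Probability Letters*, 77:1473–1478, 2007.

Doerr, B. Better runtime guarantees via stochastic domination. arXiv:1801.04487, 2018.

Feller, W. *An Introduction to Probability Theory and Its Applications*, volume II. Wiley, 2nd edition, 1971.

Fisher, R. A. *Statistical Methods for Research Workers*. Oliver and Boyd, 4th edition, 1932.

Haghighat, A. and Janzing, D. Formalizing and falsifying causal pathways of rare events. In *International Conference on Machine Learning*, 2026. arXiv:2605.31254.

Janzing, D., Budhathoki, K., Minorics, L., and Blöbaum, P. Causal structure based root cause analysis of outliers. arXiv:1912.02724, 2019.

Orchard, W. R., Okati, N., Garrido Mejia, S. H., Blöbaum, P., and Janzing, D. Root cause analysis of outliers with missing structural knowledge. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2406.05014.

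Orchard, W. R., Faller, P. M., and Janzing, D. Falsifying causal graphs with outlier events. In *Conference on Uncertainty in Artificial Intelligence*, 2026. arXiv:2607.12145.

Rosenbaum, P. R. Some approximate evidence factors in observational studies. *Journal of the American Statistical Association*, 106:285–295, 2011.

Rosenblatt, M. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23:470–472, 1952.

Shaked, M. and Shanthikumar, J. G. *Stochastic Orders*. Springer, 2007.

## A. More Details on the Scores

**Null conditioning events.** An intervention can produce parent values for which $P_{\mathbf X}(\mathbf B_{\mathrm{Pa}(j)}=\mathbf 1)=0$. The original statement leaves $L$ undefined there. Our convention $\nu_j:=\mu_j$ makes (3) trivial in this case and leaves $L$ unchanged wherever it was already defined. For a node without parents, the conditioning event is certain and $\nu_j=\mu_j$ holds automatically.

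**Measurability.** The functions $(t,\mathbf u)\mapsto P_{\mathbf X}(\tau_j(X_j)\ge t,\ \tau_{\mathrm{Pa}(j)}(\mathbf X_{\mathrm{Pa}(j)})\ge\mathbf u)$, $\mathbf u\mapsto P_{\mathbf X}(\tau_{\mathrm{Pa}(j)}(\mathbf X_{\mathrm{Pa}(j)})\ge\mathbf u)$, and $(t,\mathbf x_{\mathrm{Pa}(j)})\mapsto\mu_j[t,\infty)$ are integrals of jointly measurable indicators against a measure or a kernel. Hence each $L_j$ is measurable. The exchange of expectation and integral in (6) is Tonelli's theorem.

**Range of the threshold.** As in the original proof, we take $c>0$. For $c=0$ and $m\ge1$ the bound equals $1$ and holds trivially.

## B. Comparison to Other Proofs

Every route below uses the comparison (3) and a probability integral argument for one mechanism. We list what each needs in addition.

**Stochastic domination.** The proof of Haghighat and Janzing (2026, Appendix F) has three further steps:

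1. Introduce independent exponential variables $T_j$ and show that $T_j$ dominates $L_j$ given the earlier scores.
2. Deduce that $\sum_j T_j$ dominates $\sum_j L_j$. The standard proofs exchange the summands one at a time or construct a quantile coupling.
3. Determine the tail of $\sum_j T_j$. The standard proof finds its density by induction and then integrates it.

Display (6) replaces all three. With equalities, it is a form of the classical convolution recursion behind step 3. The saving comes from applying that recursion, as an inequality, directly to the dependent scores, so that no comparison with independent variables is left to prove.

**Independent conditional scores.** The route of Orchard et al. (2025, 2026) shows that the scores computed from $\mu_j$ are independent and exactly exponential, and then uses step 3. Both properties can fail when the features have atoms. To reach Theorem 3.1 this way, one must first break ties with auxiliary random variables and prove that the randomized transform is exactly uniform.

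**Untruncated moments.** The Chernoff method is similarly short but does not give the theorem. Lemma 2.2 implies $\mathbb E\,e^{\lambda L}\le(1-\lambda)^{-m}$ for $0<\lambda<1$. For $c>m\ge1$, optimizing over $\lambda$ yields the bound $(ec/m)^m e^{-c}$. For fixed $m$ and large $c$, this exceeds the bound of Theorem 3.1 by a factor of order $c$. Truncation permits $\lambda=1$ and removes this loss.
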